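# SHARP DISCRETIZATION BOUNDS FOR CONTINUOUS-TIME QUADRATIC FRACTIONAL PROGRAMMING PROBLEMS WITH POSITIVE RESOURCES AND COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lur, Ho, Lu and Wen approximate the continuous-time quadratic fractional programming problem (CQFP) on $[0,T]$ by functions with $n$ steps. For Lipschitz data their error bound has order $1/n$, with a constant exponential in $T$. We determine how far this can be improved for bounded Lipschitz data. If the resource vector, or the linear cost vector in the denominator, may vanish, then exponentially many steps can be necessary. If both are bounded below by a positive constant, then the worst-case error of their discretization has the exact order $\min\{Te^{\rho T}/n,\sqrt{T/n}\}$ for $n\ge T\ge1$, where $\rho$ bounds the growth rate allowed by the constraints. Under the same assumptions we find, up to constant factors, the least size of an $\epsilon$-accurate partition, whether it is fixed in advance or adapted to the data. In the second case $O(\epsilon^{-3})$ cells suffice for every horizon, and the exponent $3$ is optimal. It becomes $5/2$ when the linear coefficients have Lipschitz derivatives. Neither analytic data nor piecewise polynomials of fixed degree lower it further.

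*2020 Mathematics Subject Classification*: 90C32, 90C20, 49M25.

*Key words and phrases*: Continuous-time quadratic fractional programming, Size of discretization, Lower bound, Long time horizon.

## 1. INTRODUCTION

This article concerns the *continuous-time quadratic fractional programming problem* (CQFP), in which a ratio of two quadratic integral functionals is maximized under linear Volterra constraints. The constraints come from the bottleneck problem of Bellman [2], whose duality theory was developed by Tyndall [16] and Levinson [12]. Andreani et al. [1] and Wen et al. [18] proved the convergence of discretizations for quadratic objectives. For state-constrained control problems on a fixed horizon, Dontchev and Hager [9] and Bonnans and Festa [4] obtained first-order error estimates. Fleischer and Sethuraman [10] and Fleischer and Skutella [11] constructed small time grids for network problems with constant coefficients.

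For continuous-time linear fractional problems, computational procedures were given by Wen and Wu [19] and Wen [17], and parametric duality was studied by Wu [20]. The closest work to ours is that of Lur, Ho, Lu and Wen [13]. They discretize (CQFP) on $n$ equal subintervals and compute in advance an $n$ that meets a given tolerance. For Lipschitz data their error bound is $O(1/n)$ [13, Theorem 5.1]. Both its constant and the least $n$ to which it applies grow exponentially with the horizon $T$. We know of no published bound for (CQFP) without this growth, and of no published lower bound.

We show that under the assumptions of [13] exponential growth cannot be avoided. The situation changes when the right-hand side $g$ and the linear coefficient $h$ of the denominator are bounded below by a positive constant. Optimal solutions may still grow exponentially, but the ratio allows them to be scaled down at little cost. For such problems, with bounded Lipschitz data, we determine the necessary size of discretization up to constant factors, jointly in $T$ and in the tolerance $\epsilon$. On long horizons it has order $T/\epsilon^{2}$ for partitions fixed in advance, and order $\epsilon^{-3}$, independently of $T$, for partitions adapted to the data. The lower bounds are attained by scalar problems and apply to all piecewise monotone solutions.

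The proofs are self-contained, but several devices are borrowed. The parametric reduction is that of Dinkelbach [8], and the scaling of solutions is the idea behind the transformations of Charnes and Cooper [6] and Schaible [15]. Equidistribution of knots is classical [5]. Lemma 3.2 is a deterministic relative of Maurey's sampling argument [14]. Section 6 uses the cloud-in-cell assignment [3] and De Giorgi's choice of a layer with small energy [7].

The article is arranged in the following way. Section 2 reduces the problem to solutions of bounded mass. Sections 3 and 4 give the upper and the lower bounds. They are combined in Section 5, which also contains a computational procedure. Section 6 treats smoother data and shows that neither positivity assumption can be dropped. Section 7 concludes.

## 2. THE PARAMETRIC PROBLEM AND SOLUTIONS OF BOUNDED MASS

The problem studied in [13] is

$$
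\begin{aligned}
\text{(CQFP)}\quad\text{maximize}\quad&\varphi(x)=\frac{N(x)}{M(x)}=\frac{\mu+\int_0^T\{\frac12x^\top Dx+f^\top x\}\,dt}{\xi+\int_0^T\{\frac12x^\top Ex+h^\top x\}\,dt}\\
\text{subject to}\quad&Bx(t)\le g(t)+K\int_0^tx(s)\,ds,\qquad x\in L^\infty([0,T],\mathbb R^q_+),
\end{aligned}
$$

where

- $B$ and $K$ are constant nonnegative $p\times q$ matrices, and $B$ has no zero column;
- $f,g,h,D,E$ are continuous functions of $t$, with $g\ge0$ and $h\ge0$;
- $-D(t)$ and $E(t)$ are symmetric positive semi-definite, $\mu\ge0$ and $\xi>0$.

The constraints may be read almost everywhere, since $x$ can be set to zero on a null set. Let $V$ be the optimal value. A feasible $x$ is *$\epsilon$-optimal* if $\varphi(x)\ge V-\epsilon$. We write $|u|=\sum_j|u_j|$ for a vector, $|I|$ for the length of an interval, and $\|x\|=\int_0^T|x(t)|\,dt$ for the *mass* of $x$.

Fix $p,q\in\mathbb N$, $\rho>0$ and $A\ge2$. For $T\ge1$, let $\mathcal A(T)$ be the class of problems (CQFP) that satisfy the following conditions.

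- **(A1)** Every column of $B$ has sum $1$, and every column of $K$ has sum at most $\rho$.
- **(A2)** We have $\mu\le A$ and $1/A\le\xi\le A$. All entries of $f,g,h,D,E$ are $A$-Lipschitz and bounded by $A$ in absolute value.
- **(A3)** We have $g_i(t)\ge1/A$ and $h_j(t)\ge1/A$ for all $i,j,t$.

Every problem with Lipschitz data satisfies (A1) and (A2) for some $\rho$ and $A$ after its variables are rescaled. The additional assumption is (A3).

For $1<r\le2$, let $\mathcal A_r(T)$ be the subclass in which every $f_j$ and $h_j$ has a derivative that is $(r-1)$-Hölder with constant $A$. Put $\mathcal A_1(T)=\mathcal A(T)$.

The letters $c,C,\epsilon_0$ denote positive constants that depend only on $p,q,\rho,A$ and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$. For $0<\epsilon\le1$, put
$$G(t)=G_\epsilon(t)=\min\{e^{\rho t},1/\epsilon\}.$$

Let $\mathcal P$ be a partition $0=t_0<\dots<t_n=T$, and let $b_l$ be the componentwise minimum of $g$ on the cell $[t_{l-1},t_l]$. Given $v\ge0$, a step function $z\ge0$ with values $z_1,\dots,z_n$ is *$v$-admissible* on $\mathcal P$ if

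$$Bz_l\le b_l+K\int_0^{t_{l-1}}z\,dt+v\mathbf 1\qquad(l=1,\dots,n).\tag{1}$$

The $0$-admissible functions are feasible. Let $V_{\mathcal P}$ be the maximum of $\varphi$ over them, and call $\mathcal P$ *$\epsilon$-accurate* if $V-V_{\mathcal P}\le\epsilon$. For the uniform partition, (1) with $v=0$ is the constraint of the problem $(\Psi Q_n^{(\lambda)})$ in [13], and $V_{\mathcal P}$ is the root denoted there by $\lambda_n^L$.

In the rest of this section and in Section 3, we fix a problem in $\mathcal A(T)$. Adding the constraints and using Gronwall's inequality, we get

$$|x(t)|\le pA+\rho\|x\|\quad\text{and}\quad|x(t)|\le pAe^{\rho t}\tag{2}$$

for every feasible $x$. Since $N(x)\le A(1+\|x\|)$ and $M(x)\ge(1+\|x\|)/A$, we have $\mu/\xi\le V\le A^2$. Define
$$a=f-Vh,\qquad Q=VE-D,\qquad\kappa=V\xi-\mu\in[0,A^3].$$
The matrix $Q(t)$ is positive semi-definite. The entries of $a$ and $Q$ are bounded by $2A^3$ and are $2A^3$-Lipschitz. Write $Q[u]=u^\top Q(t)u$ and
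$$J(x)=\int_0^T\{a^\top x-\tfrac12Q[x]\}\,dt.$$
For every feasible $x$,

$$0\le V-\varphi(x)=\frac{\kappa-J(x)}{M(x)}\le A\,\frac{\kappa-J(x)}{1+\|x\|}.\tag{3}$$

By (2), $M$ is bounded on the feasible set, so $\sup J=\kappa$. The feasible set is convex, closed and bounded in $L^2$, and $J$ is concave and continuous. Hence the supremum is attained at some $x^*$, which is optimal for (CQFP).

**Lemma 2.1.** *Let $0<\epsilon\le1$. There is a feasible $x$, of mass $R=\|x\|$, such that*

$$R\le1/\epsilon,\qquad J(x)\ge\kappa-\kappa\epsilon R,\qquad\int_0^TQ[x]\,dt\le2\kappa.\tag{4}$$

*Moreover, $|x(t)|\le(pA+\rho)G(t)$ and $R\le CG(T)$.*

*Proof.* The function $sx^*$ is feasible for $0\le s\le1$, and $J(sx^*)$ is largest at $s=1$. Thus $\int a^\top x^*\ge\int Q[x^*]$, which gives $\kappa=J(x^*)\ge\frac12\int Q[x^*]$.

If $\|x^*\|\le1/\epsilon$, take $x=x^*$. Otherwise take $x=sx^*$ with $\|x\|=1/\epsilon$. Then $J(x)\ge s\kappa\ge0=\kappa-\kappa\epsilon R$. The last two assertions follow from (2) and $R\le1/\epsilon$. ∎

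We call this $x$ the *reference solution*. The next lemma shows that a violation of the constraints can be repaired at a price that does not depend on $T$.

**Lemma 2.2.** *Let $x$ be the reference solution and let $v,\tau\ge0$. Suppose that $z$ is $v$-admissible on $\mathcal P$, $\|z\|=R$ and $J(z)\ge J(x)-\tau$. Then*
$$V-V_{\mathcal P}\le A^4\epsilon+\frac{A^5v+A\tau}{1+R}.$$

*Proof.* Put $s=1/(1+Av)$. By (A3), $b_l+v\mathbf 1\le(1+Av)b_l$, so $sz$ is $0$-admissible. Since $J(sz)\ge sJ(z)$ and $1-s=sAv$, (4) gives
$$\kappa-J(sz)\le s(Av\kappa+\kappa\epsilon R+\tau).$$
Also $1+\|sz\|\ge s(1+R)$. Now apply (3) to $sz$. ∎

## 3. UPPER BOUNDS FOR THE SIZE OF DISCRETIZATION

Let $x$ be the reference solution and let $\mathcal P$ be a partition. Denote by $\bar x$ the step function of cell averages of $x$, and put
$$m_I=\int_I|x|\,dt,\qquad\theta=\max_I(|I|+m_I),$$
where $I$ runs over the cells.

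**Lemma 3.1.** *The function $\bar x$ has mass $R$ and is $(A+\rho)\theta$-admissible. On every cell $I$,*

$$\Big|\int_Ia^\top(\bar x-x)\,dt\Big|\le2A^3|I|m_I,\tag{5}$$

$$\int_IQ[\bar x]\,dt\le\int_IQ[x]\,dt+4A^3m_I^2.\tag{6}$$

*Proof.* The integrals of $x$ and $\bar x$ over each cell agree. Averaging the constraint over $I=[t_{l-1},t_l]$ therefore gives
$$B\bar x_l\le b_l+K\int_0^{t_{l-1}}\bar x\,dt+(A|I|+\rho m_I)\mathbf 1.$$

On $I$, the function $\bar x-x$ has mean zero and mass at most $2m_I$. We may thus subtract from $a$ its value at the midpoint of $I$, and (5) follows.

By convexity, $Q[\bar x]-Q[x]\le2\bar x^\top Q(\bar x-x)$. Subtracting from $Q$ its value at the midpoint, we bound the integral of the right-hand side by $2|\bar x_l|\cdot A^3|I|\cdot2m_I=4A^3m_I^2$. ∎

**Proposition 3.1.** *Put $C_0=3A^5(A+\rho)(1+pA+\rho)$. For every partition and every $0<\epsilon\le1$,*

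$$V-V_{\mathcal P}\le A^4\epsilon+2A^5(A+\rho)\theta\le C_0\max\Big\{\epsilon,\ \max_I\int_IG\,dt\Big\}.\tag{7}$$

*Proof.* By (5) and (6), $J(\bar x)\ge J(x)-2A^3\theta R$. Lemma 2.2 gives the first inequality. The second follows from $G\ge1$ and $|x|\le(pA+\rho)G$. ∎

On a long horizon most cells carry very little mass. Almost all of them can be emptied.

**Lemma 3.2.** *Let $z$ be $v$-admissible on $\mathcal P$ with $\|z\|=R$, and let $0<\delta\le1$. Let $\mathcal S$ be a family of cells, each of length at least $\delta$, on each of which $z$ has mass at most $\epsilon\delta$. Let $k$ be the number of remaining cells. Then there are a partition with at most*
$$2k+2q\Big(1+\frac R{\epsilon\delta}\Big)+1$$
*cells and a $(v+C\epsilon)$-admissible function $z'$ on it such that $\|z'\|=R$ and $J(z')\ge J(z)-C\epsilon R$.*

*Proof.* Go through $\mathcal S$ from left to right and collect its cells into groups, closing a group as soon as its mass reaches $\epsilon\delta$. There are at most $1+R/(\epsilon\delta)$ groups, and each has mass at most $2\epsilon\delta$.

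In each group and for each $j$, move the whole mass of the $j$th component of $z$ to one cell of the group on which the mean of $a_j$ is largest. Call the resulting step function $z'$. Then $\|z'\|=R$ and $\int a^\top z'\ge\int a^\top z$. On the cells of $\mathcal S$ we have $|z'|\le2\epsilon$, so the integral of $Q[z']$ over them is at most $C\epsilon R$. Since $Q[z]\ge0$, this proves the bound for $J(z')$.

At most one group has cells on both sides of a given partition point $t_l$. Hence $|\int_0^{t_l}(z-z')\,dt|\le2\epsilon\delta$. Also $Bz'\le Bz+2\epsilon\mathbf 1$. Therefore $z'$ is $(v+2\epsilon+2\rho\epsilon)$-admissible on $\mathcal P$.

Finally, $z'$ is nonzero on at most $q$ cells of each group. Merging adjacent cells on which $z'=0$ preserves (1) and gives the stated count. ∎

**Proposition 3.2.** *There is a $C\epsilon$-accurate partition with at most*
$$C\min\Big\{\frac{T+R}\epsilon,\ 1+\frac R{\epsilon^2}\Big\}$$
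*cells.*

*Proof.* Let $n=\lceil(T+R)/\epsilon\rceil$, and choose $\mathcal P$ so that $|I|+m_I=(T+R)/n$ on every cell. This number lies in $[\epsilon/2,\epsilon]$. The first bound follows from (7).

For the second, put $\delta=\epsilon/4$ and let $\mathcal S$ consist of the cells with $m_I\le\epsilon\delta$. These have length at least $\epsilon/2-\epsilon\delta\ge\delta$, and at most $4R/\epsilon^2$ cells remain. By Lemma 3.1, $\bar x$ is $C\epsilon$-admissible and $J(\bar x)\ge J(x)-C\epsilon R$. Apply Lemma 3.2 to $\bar x$, and then Lemma 2.2. ∎

## 4. LOWER BOUNDS FOR THE SIZE OF DISCRETIZATION

Call a feasible $x$ *$\mathcal P$-monotone* if $t\mapsto|x(t)|$ is monotone inside each cell of $\mathcal P$. Feasible step functions on $\mathcal P$ have this property. A feasible function with $n$ polynomial pieces of degree at most $d$, where $d\ge1$, has it for a partition with at most $dn$ cells.

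It suffices to construct examples with $p=q=1$. Given a scalar problem, fill the first rows of $B$ and $K$ with its two constants and the other rows with zeros. Let all entries of $f,g,h,D,E$ equal the corresponding scalar functions. Feasibility and the objective value then depend only on $|x(t)|$, and they agree with those of the scalar problem.

Let $a$ and $Q$ be $1$-Lipschitz scalar functions with $|a|\le1$ and $0\le Q\le1$. Let $\kappa$ be the maximum of $J(x)=\int_0^T(ax-\frac12Qx^2)\,dt$ subject to $0\le x(t)\le1+\rho\int_0^tx\,ds$. If $\kappa\le1$, the problem of maximizing
$$\varphi(x)=\frac{1-\kappa+\int_0^T\{(1+a)x-\frac12Qx^2\}\,dt}{1+\int_0^Tx\,dt}=1-\frac{\kappa-J(x)}{1+\|x\|}$$
under these constraints belongs to $\mathcal A(T)$ and has $V=1$. A feasible $x$ is $\epsilon$-optimal for it if and only if

$$\int_0^T\{(a+\epsilon)x-\tfrac12Qx^2\}\,dt\ge\kappa-\epsilon.\tag{8}$$

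Fix a smooth $1$-periodic function $\chi$ with $0\le\chi\le1$ that vanishes on $[0,\frac13]\cup[\frac23,1]$ and equals $1$ on $[\frac25,\frac35]$. Let $L\ge1$ bound $|\chi'|$ and $|\chi''|$.

**Lemma 4.1.** *If $u\ge0$ is monotone on an interval, then its integral over the middle third is at most its integral over the union of the two outer thirds.*

*Proof.* On one of the outer thirds, $u$ is at least as large as anywhere on the middle third. ∎

In the first example a large capacity is built up cheaply and must then be used in short bursts, at the moments when the quadratic cost is small.

**Proposition 4.1.** *Let $0<\epsilon\le\epsilon_0$ and $0\le s\le T-1$. There is a problem in $\mathcal A(T)$ with the following property: if it has an $\epsilon$-optimal $\mathcal P$-monotone solution, then $\mathcal P$ has at least $cG(s)/\epsilon$ points in $(s,s+1)$.*

*Proof.* Put
$$\beta=100(2+1/\rho)\epsilon,\qquad\Gamma=\min\{e^{\rho s},1/\beta\},$$
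and let $m$ be the largest multiple of $15$ not exceeding $\Gamma/(300L\beta)$. For small $\epsilon_0$ we have $\Gamma\ge1$, $m\ge15$ and $m\ge cG(s)/\epsilon$.

Outside $[s,s+1]$, let $a=-\epsilon$ and $Q=0$. For $0\le u\le1$, let
$$a(s+u)=\beta\chi(u)-\epsilon,\qquad Q(s+u)=\frac\beta\Gamma\min\{1,3u,3-3u\}\,\big(201-200\chi(mu)\big).$$
The Lipschitz constant of $Q$ is at most $(603+200Lm)\beta/\Gamma\le1$. The other conditions on $a$ and $Q$ hold for small $\epsilon_0$.

The function $a+\epsilon$ vanishes outside $W=[s+\frac13,s+\frac23]$. On $W$ we have $a+\epsilon\le\beta$ and $Q\ge\beta/\Gamma$. Maximizing pointwise gives $\kappa\le\beta\Gamma/6\le1$.

To bound $\kappa$ from below, put $s_0=s-\rho^{-1}\log\Gamma\ge0$ and
$$Z=\{s+u:\ u\in[\tfrac25,\tfrac35],\ mu\in[\tfrac25,\tfrac35]+\mathbb Z\}.$$
The set $Z$ has measure $1/25$. Let $\hat x(t)=e^{\rho(t-s_0)}$ on $[s_0,s]$, let $\hat x=\Gamma$ on $Z$, and let $\hat x=0$ elsewhere. Since $1+\rho\int_0^s\hat x\,dt=\Gamma$, this function is feasible, and $\|\hat x\|\le(1+1/\rho)\Gamma$. On $Z$ we have $a+\epsilon=\beta$ and $Q=\beta/\Gamma$. Hence

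$$\kappa-\epsilon\ge J(\hat x)-\epsilon\ge\frac{\beta\Gamma}{50}-(2+1/\rho)\epsilon\Gamma=\frac{\beta\Gamma}{100}.\tag{9}$$

Now let $x$ be $\epsilon$-optimal and $\mathcal P$-monotone, and let $k$ be the number of partition points in $(s,s+1)$. The integrand of (8) is nonpositive outside $W$. The interval $W$ consists of whole periods of $\chi(m(t-s))$, and each period contributes at most $\beta\Gamma/(2m)$.

On all but at most $k$ periods, $x^2$ is monotone. On such a period $I$, Lemma 4.1 gives $\int_IQx^2\ge(100\beta/\Gamma)\int_Ix^2$. Its contribution is then at most
$$\int_I\Big(\beta x-\frac{50\beta}\Gamma x^2\Big)dt\le\frac{\beta\Gamma}{200m}.$$
By (8) and (9), $\frac1{200}+\frac k{2m}\ge\frac1{100}$. Thus $k\ge m/100$. ∎

In the second example the quadratic cost keeps the solution small, so that its mass must be collected from many short intervals.

**Proposition 4.2.** *Let $0<\epsilon\le\epsilon_0$ and $1\le r\le2$. There is a problem in $\mathcal A_r(T)$ with the following property: if it has an $\epsilon$-optimal $\mathcal P$-monotone solution, then $\mathcal P$ has at least $c\,\epsilon^{-1/r}\min\{T,\epsilon^{-2}\}$ cells.*

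*Proof.* Put
$$\beta=160\epsilon,\qquad\omega=(2L\beta)^{1/r},\qquad S=\min\{T,\beta^{-2}\},\qquad m=\lfloor S/\omega\rfloor.$$
For small $\epsilon_0$ we have $\omega\le1\le S$, so $S/2\le m\omega\le S$. Let $Q$ be the constant $\min\{1,S\beta\}$. Then $Q\ge\beta$ and $\beta\le S\beta^2/Q\le1$. Define
$$a(t)=\begin{cases}2\beta\chi(t/\omega)-\beta-\epsilon,&t\le m\omega,\\-\beta-\epsilon,&t>m\omega.\end{cases}$$
This function is smooth, with $|a|\le1$ and $|a'|\le\omega^{r-1}\le1$. Moreover,
$$|a'(t)-a'(t')|\le\omega^{r-1}\min\{2,|t-t'|/\omega\}\le2|t-t'|^{r-1}.$$

The pointwise maximizer $a_+/Q$, where $a_+=\max\{a,0\}$, is at most $1$ and hence feasible. Thus $\kappa=\int a_+^2/(2Q)$. The function $a_+$ is at most $\beta$, is supported in the middle thirds of the $m$ periods, and is at least $\beta/2$ on a fifth of each. Therefore
$$2\epsilon\le\frac{m\omega\beta^2}{40Q}\le\kappa\le\frac{m\omega\beta^2}{6Q}\le1.$$

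Let $x$ be $\epsilon$-optimal and $\mathcal P$-monotone, where $\mathcal P$ has $n$ cells. We have $a+\epsilon\le\beta$ on the middle thirds and $a+\epsilon=-\beta$ elsewhere. By Lemma 4.1, a period on which $x$ is monotone makes a nonpositive contribution to (8), and so does $[m\omega,T]$. There are fewer than $n$ other periods, and each contributes at most $\omega\beta^2/(6Q)$. Hence
$$\frac{n\omega\beta^2}{6Q}\ge\kappa-\epsilon\ge\frac\kappa2\ge\frac{m\omega\beta^2}{80Q}.$$
It follows that $n\ge3m/40\ge3S/(80\omega)$. ∎

## 5. THE OPTIMAL SIZE OF DISCRETIZATION FOR (CQFP)

We compare three ways of choosing the partition.

- $n_{\rm unif}(\epsilon,T)$ is the least number of cells of a uniform partition that is $\epsilon$-accurate for every problem in $\mathcal A(T)$.
- $n_{\rm pre}(\epsilon,T)$ is the same number when the predetermined partition need not be uniform.
- $n_{\rm free}(\epsilon,T)$ is the least $n$ such that each problem in $\mathcal A(T)$ has its own $\epsilon$-accurate partition with at most $n$ cells.

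**Theorem 5.1.** *For the class $\mathcal A(T)$ defined by* (A1)–(A3), *and for all $T\ge1$ and $0<\epsilon\le\epsilon_0$,*

$$n_{\rm unif}(\epsilon,T)\asymp\frac T\epsilon\min\Big\{e^{\rho T},\frac1\epsilon\Big\},\tag{10}$$

$$n_{\rm pre}(\epsilon,T)\asymp\frac1\epsilon\int_0^T\min\Big\{e^{\rho t},\frac1\epsilon\Big\}dt,\tag{11}$$

$$n_{\rm free}(\epsilon,T)\asymp\frac1\epsilon\min\Big\{e^{\rho T},\frac1\epsilon\Big\}+\frac1\epsilon\min\Big\{T,\frac1{\epsilon^2}\Big\}.\tag{12}$$

*The lower bounds remain true if, in place of $\epsilon$-accuracy, one only asks for an $\epsilon$-optimal $\mathcal P$-monotone solution.*

*Proof.* Replacing $\epsilon$ by $\epsilon/C$ changes each right-hand side by a bounded factor. For the upper bounds it therefore suffices to find $C\epsilon$-accurate partitions.

By (7), any partition with $\int_IG\le\epsilon$ on all cells will do. The uniform partition with $\lceil TG(T)/\epsilon\rceil$ cells has this property. So does the partition into $\lceil\epsilon^{-1}\int_0^TG\rceil$ cells with equal values of $\int_IG$. This gives the upper bounds in (10) and (11). The upper bound in (12) follows from Proposition 3.2, since $R\le CG(T)$ and $R\le1/\epsilon$.

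For the lower bounds, note that $G$ is nondecreasing and $G(s)\ge e^{-\rho}G(s+1)$. A uniform partition with $n$ cells has at most $n/T$ points in $(T-1,T)$. Thus Proposition 4.1 with $s=T-1$ proves (10).

A partition that serves all problems must satisfy the conclusion of Proposition 4.1 for each of $s=T-1,\dots,T-\lfloor T\rfloor$. The intervals $(s,s+1)$ are disjoint, and
$$\sum_sG(s)\ge e^{-\rho}\int_{T-\lfloor T\rfloor}^TG\,dt\ge\tfrac12e^{-\rho}\int_0^TG\,dt.$$
This proves (11).

The two terms of (12) come from Proposition 4.1 with $s=T-1$ and from Proposition 4.2 with $r=1$. ∎

**Corollary 5.1.** *For $n\ge T\ge1$, the discrete value $\lambda_n^L$ of* [13] *satisfies*
$$\sup_{\mathcal A(T)}\big(V-\lambda_n^L\big)\asymp\min\Big\{\frac{Te^{\rho T}}n,\sqrt{\frac Tn}\Big\}.$$

*Proof.* By (7), $V-\lambda_n^L\le C_0\max\{\epsilon,TG_\epsilon(T)/n\}$ for every $\epsilon\in(0,1]$. Letting $\epsilon\to0$ gives one upper bound, and taking $\epsilon=\sqrt{T/n}$ gives the other.

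Conversely, let $\epsilon$ be $c_1$ times the displayed minimum, where $c_1\le\min\{1,\epsilon_0\}$. Then $TG_\epsilon(T)/\epsilon\ge n/c_1$. For small $c_1$, (10) gives $n<n_{\rm unif}(\epsilon,T)$, so some problem has error greater than $\epsilon$. ∎

**Remark 5.1.** By (12), $n_{\rm free}$ passes through four regimes as the horizon grows:

| Horizon | Order of $n_{\rm free}$ |
|---|---|
| $1\le T\le\rho^{-1}\log(1/\epsilon)$ | $e^{\rho T}/\epsilon$ |
| $\rho^{-1}\log(1/\epsilon)\le T\le\epsilon^{-1}$ | $\epsilon^{-2}$ |
| $\epsilon^{-1}\le T\le\epsilon^{-2}$ | $T/\epsilon$ |
| $T\ge\epsilon^{-2}$ | $\epsilon^{-3}$ |

These partitions are built from an optimal solution. Thus (12) measures the size of an approximate solution, not the work needed to find it.

**Remark 5.2.** The square root in Corollary 5.1 is caused by the time dependence of the quadratic terms. Suppose that $D$ and $E$ are constant, as in the linear fractional case. By Jensen's inequality, (6) then holds without its last term. On the uniform partition, Lemma 2.2 applies with $\tau=CRT/n$ and, by (2), with $v=C(1+R)T/n$. Letting $\epsilon\to0$, we obtain $V-\lambda_n^L\le CT/n$ for such problems in $\mathcal A(T)$.

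The partition behind (11) is explicit. It leads to the following procedure for a problem in $\mathcal A(T)$ and a tolerance $\eta\in(0,1]$.

**Computational Procedure:**

- **Step 1.** Set $\epsilon=\eta/(2C_0)$ and $n=\lceil\epsilon^{-1}\int_0^TG\,dt\rceil$. Choose $t_l$ so that $\int_0^{t_l}G\,dt=\frac ln\int_0^TG\,dt$.
- **Step 2.** For $\lambda\ge0$, maximizing $N-\lambda M$ over the $0$-admissible functions is a finite-dimensional concave quadratic program. Its value is nonnegative exactly when $\lambda\le V_{\mathcal P}$. Use this test to bisect $[0,A^2]$ until the interval has length at most $\eta/2$.
- **Step 3.** Return a maximizer $z$ for the left endpoint $\lambda$ of that interval.

By (7), the output satisfies $\varphi(z)\ge\lambda\ge V_{\mathcal P}-\eta/2\ge V-\eta$.

## 6. THE EFFECT OF SMOOTHNESS AND POSITIVITY

Let $n^{(r)}_{\rm free}$ be defined like $n_{\rm free}$, with $\mathcal A_r(T)$ in place of $\mathcal A(T)$.

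**Theorem 6.1.** *Let $1\le r\le2$ and $0<\epsilon\le\epsilon_0$. Then $n^{(r)}_{\rm free}(\epsilon,T)\le C\epsilon^{-2-1/r}$ for all $T\ge1$, and $n^{(r)}_{\rm free}(\epsilon,T)\ge c\,\epsilon^{-2-1/r}$ for $T\ge\epsilon^{-2}$. The lower bound also holds for $\mathcal P$-monotone solutions.*

*Proof.* The lower bound is Proposition 4.2, and the case $r=1$ is contained in (12). Let $r>1$ and let $x$ be the reference solution. Divide $[0,T]$ into equal *blocks* of length $\delta\in[\frac12\epsilon^{1/r},\epsilon^{1/r}]$, so that $\delta^2\le\delta^r\le\epsilon$. We need a $C\epsilon$-accurate partition with at most $C/(\epsilon^2\delta)$ cells. If $R\le1/\delta$, Proposition 3.2 supplies one. Assume from now on that $R>1/\delta$.

*The partition.* Call a block *heavy* if it is the first or the last, or if $x$ has mass greater than $\epsilon$ on it. There are at most $3R/\epsilon$ heavy blocks. Let $\Lambda_i$ be the union of the blocks whose index differs by exactly $i$ from that of the nearest heavy block. Put $k=\lceil1/(\epsilon R)\rceil\le2/(\epsilon R)$. By (4), there is $i\in\{0,\dots,k-1\}$ with

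$$\int_{\Lambda_i\cup\Lambda_{i+1}}Q[x]\,dt\le\frac{4\kappa}k\le C\epsilon R.\tag{13}$$

The set $F=\Lambda_0\cup\dots\cup\Lambda_i$ contains at most $12/\epsilon^2$ blocks. Subdivide each of them into cells with $|I|+m_I\le\epsilon$. This can be done with at most
$$\frac{12}{\epsilon^2}\Big(1+\frac\delta\epsilon\Big)+\frac R\epsilon\le\frac C{\epsilon^2\delta}$$
cells in total. These cells and the blocks outside $F$ form a partition $\mathcal P$.

*The step function.* Write $x=x^{(1)}+x^{(2)}$, where $x^{(1)}$ equals $x$ on $F$ and vanishes elsewhere. Let $z^{(1)}$ consist of the cell averages of $x^{(1)}$. For a block $\Delta$ with midpoint $t_\Delta$, put
$$\psi_\Delta(t)=(1-|t-t_\Delta|/\delta)_+,\qquad u_\Delta=\frac1\delta\int_0^T\psi_\Delta x^{(2)}\,dt.$$
Let $z^{(2)}=u_\Delta$ on $\Delta$, and let $z=z^{(1)}+z^{(2)}$.

The function $x^{(2)}$ has mass at most $\epsilon$ on each block, so $\delta|u_\Delta|\le3\epsilon$. It vanishes on the first and last blocks, so on its support

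$$\sum_\Delta\psi_\Delta(t)=1,\qquad\sum_\Delta t_\Delta\psi_\Delta(t)=t.\tag{14}$$

In particular, $\|z\|=R$.

*The objective.* By (5) and (6), $J(z^{(1)})\ge J(x^{(1)})-C\epsilon R$.

If $\psi_\Delta(t)>0$, the mean of $a$ on $\Delta$ is $a(t)+a'(t)(t_\Delta-t)+O(\delta^r)$. Hence (14) gives
$$\Big|\int_0^Ta^\top(z^{(2)}-x^{(2)})\,dt\Big|\le C\delta^rR\le C\epsilon R.$$

Next, multiply the inequality $Q[x^{(2)}]\ge2u_\Delta^\top Qx^{(2)}-Q[u_\Delta]$ by $\psi_\Delta$ and integrate. On the right, replacing $Q$ by its mean on $\Delta$ costs at most $C\delta^2|u_\Delta|^2\le C\epsilon\delta|u_\Delta|$. Since $\int_0^T\psi_\Delta\le\delta$, we obtain

$$\int_\Delta Q[z^{(2)}]\,dt\le\int_0^T\psi_\Delta Q[x^{(2)}]\,dt+C\epsilon\delta|u_\Delta|.\tag{15}$$

Summing over $\Delta$ and using the bound for the linear part, we get $J(z^{(2)})\ge J(x^{(2)})-C\epsilon R$.

The functions $z^{(1)}$ and $z^{(2)}$ can both be nonzero only on $\Lambda_i$. For a block $\Delta\subset\Lambda_i$, the function $\psi_\Delta x^{(2)}$ is supported in $\Lambda_{i+1}$. By (6), (15) and (13),
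$$2\int_0^Tz^{(1)\top}Qz^{(2)}\,dt\le\int_{\Lambda_i}\big(Q[z^{(1)}]+Q[z^{(2)}]\big)dt\le\int_{\Lambda_i\cup\Lambda_{i+1}}Q[x]\,dt+C\epsilon R\le C\epsilon R.$$
Since $J(x)=J(x^{(1)})+J(x^{(2)})$, it follows that $J(z)\ge J(x)-C\epsilon R$.

*The constraints.* By Lemma 3.1, the average $\bar x$ on $\mathcal P$ is $C(\epsilon+\delta)$-admissible. We have $z\le\bar x+z^{(2)}$ and $|z^{(2)}|\le3\epsilon/\delta$.

In passing from $x^{(2)}$ to $z^{(2)}$, mass moves by at most $3\delta/2$. Moreover, $x^{(2)}$ has mass at most $4\epsilon$ on any interval of length $3\delta$. Thus $|\int_0^{t_l}(z-\bar x)\,dt|\le4\epsilon$ at every partition point. Consequently $z$ is $v$-admissible with
$$v\le C(\epsilon+\delta+\epsilon/\delta)\le C\epsilon/\delta\le C\epsilon R.$$

Finally, apply Lemma 3.2, taking for $\mathcal S$ the blocks outside $F$ on which $z$ has mass at most $\epsilon\delta$. At most $C/(\epsilon^2\delta)+R/(\epsilon\delta)$ cells lie outside $\mathcal S$. Since $R\le1/\epsilon$, the resulting partition has at most $C/(\epsilon^2\delta)$ cells. By Lemma 2.2 it is $C\epsilon$-accurate. ∎

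The examples of Section 4 depend on $\epsilon$. The exponents $3$ and $5/2$ are also attained by fixed periodic data.

**Proposition 6.1.** *Let $r\in\{1,2\}$, and consider the scalar problem*
$$\text{maximize}\quad\frac{\int_0^T\{(1-|\cos t|^r)x-\frac12x^2\}\,dt}{1+\int_0^Tx\,dt}\quad\text{subject to}\quad0\le x\le1,$$
*which belongs to $\mathcal A_r(T)$. Let $\epsilon\le1/16$ and $T\ge C\epsilon^{-2-1/r}$. If the problem has an $\epsilon$-optimal $\mathcal P$-monotone solution, then $\mathcal P$ has at least $c\,\epsilon^{-2-1/r}$ cells.*

*Proof.* Put $w=|\cos t|^r$. For $0<\eta\le1/8$, the inequality $\varphi(x)\ge1-\eta$ is equivalent to

$$\int_0^T\{(\eta-w)x-\tfrac12x^2\}\,dt\ge1-\eta.\tag{16}$$

The largest possible contribution of a period $[l\pi,(l+1)\pi]$ is
$$\gamma(\eta)=\tfrac12\int_0^\pi(\eta-w)_+^2\,dt\asymp\eta^{2+1/r}.$$
The choice $x=(\epsilon-w)_+$ shows that $V\ge1-\epsilon$ once $\lfloor T/\pi\rfloor\gamma(\epsilon)\ge1$. An $\epsilon$-optimal $x$ then satisfies (16) with $\eta=2\epsilon$.

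On the outer thirds of each period, $w\ge1/4\ge2\eta$. By Lemma 4.1, a full period on which $x$ is monotone makes a nonpositive contribution. If $\mathcal P$ has $n$ cells, there are at most $n$ other periods, including the incomplete last one. Hence $n\gamma(2\epsilon)\ge7/8$. ∎

For $r=2$ the only nonconstant coefficient is $\sin^2t$. Thus analytic data do not permit an exponent below $5/2$.

We turn to (A3). Both problems below have $p=q=1$, $B=K=1$, $D=E=0$, $\mu=0$ and $\xi=1$. They satisfy the assumptions of [13], as well as (A1) and (A2) with $\rho=1$ and $A=2$.

**Theorem 6.2.** *Let $T\ge1$.*

(i) *Let $g=1$, $h=0$ and $f(t)=(t-T+1)/T$. Then $V=1$. For $0<\epsilon<1$, every $\epsilon$-optimal step function has at least $(e^{(1-\epsilon)T}-2)/(2\epsilon T)$ steps.*

(ii) *Let $f=h=1$ and $g(t)=\operatorname{dist}(t,\omega\mathbb Z)$, where $1/\omega=\lfloor e^T\rfloor$. Then every $\frac1{24}$-optimal step function has at least $e^T/48$ steps.*

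*Proof.* For a feasible $x$, write $y(t)=\int_0^tx\,ds$ and $Y=y(T)$.

To prove (i), let $\sigma=1+y-x\ge0$ be the slack. Since $\int_0^Ty\,dt=\int_0^T(T-t)x\,dt$, we have
$$\varphi(x)=1-\frac1T\int_0^T\sigma\,dt.$$
The choice $x=e^t$ gives $V=1$. If $x$ is $\epsilon$-optimal, then $\int\sigma\le\epsilon T$. From $(\log(1+y))'=1-\sigma/(1+y)\ge1-\sigma$ we get $1+Y\ge e^{(1-\epsilon)T}$.

Suppose that $x$ takes the value $x_l$ on the cell $I_l$, for $l=1,\dots,n$. On $I_l$ the slack is nonnegative and has slope $x_l$, so $\sum x_l|I_l|^2\le2\epsilon T$. Also $x_l\le1+Y$. By the Cauchy–Schwarz inequality,
$$Y^2\le\Big(\sum x_l\Big)\Big(\sum x_l|I_l|^2\Big)\le2\epsilon Tn(1+Y).$$
Hence $2\epsilon Tn\ge Y-1$, which proves (i).

To prove (ii), note that $\varphi(x)=Y/(1+Y)$ and $e^{-T}\le\omega\le2e^{-T}$. The solution of $x=g+y$ has
$$Y=\int_0^Te^{T-t}g(t)\,dt\ge\frac{e^{T-1}\omega}4\ge\frac1{4e},$$
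so $V>1/12$.

Let $x$ be a feasible function with $n$ steps. Suppose that $t$ lies at least $\omega$ to the right of the left endpoint of its cell. Then the cell contains a zero $t'\le t$ of $g$, and so $x(t)\le y(t')\le y(t)$. The remaining times have measure at most $n\omega$, and there $x\le y+\omega/2$. Gronwall's inequality gives
$$\varphi(x)\le Y\le\tfrac12n\omega^2e^T\le2ne^{-T}.$$
A $\frac1{24}$-optimal $x$ has $\varphi(x)>1/24$, and (ii) follows. ∎

## 7. CONCLUSIONS

The exponential dependence on the horizon in [13] cannot be removed under the assumptions made there. For bounded Lipschitz data with $g$ and $h$ bounded below by a positive constant, it can be removed, and the order of the uniform discretization then drops from $1$ to exactly $1/2$. Within this class, freely chosen steps give the error $O(n^{-1/3})$ for every horizon, and $O(n^{-2/5})$ when $f$ and $h$ have Lipschitz derivatives. Neither order can be raised uniformly in the horizon, even with piecewise polynomials of fixed degree. The bounds are sharp in $\epsilon$ and $T$; we have not optimized their dependence on $p,q,\rho$ and $A$.
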